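# A Dubins Theorem for Trajectory Planning with a Prescribed Log-Concave Speed Profile

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a planar vehicle with bounded turn rate whose speed is a prescribed function of time. At constant speed, Dubins' theorem reduces planning to three arcs. We prove a counterpart for every log-concave speed and, more generally, whenever the minimum turning radius is a concave function of the distance traveled. Under this assumption and without obstacles, five arcs reach every boundary pose of the fixed-time reachable set and solve every feasible minimum-time interception problem. With the heading counted as a real number, some boundary poses need all five. Boundary trajectories whose heading varies by less than $\pi$ have at most three arcs. With a terminal cost and arbitrary continuous state constraints, some optimal trajectory has at most six arcs between contacts. Without obstacles and with a heading bound below $\pi/2$, four scalar bisections steer the vehicle to any reachable pose at the prescribed time, with geometric convergence. Log-concavity is sharp in the following sense: a $C^2$ profile is log-concave if and only if the three-arc property holds for its product with every log-concave profile. For a general continuous profile whose binary logarithm has total variation $V$, boundary trajectories with heading variation below $\pi$ have at most $4+V$ arcs. This bound is tight up to a factor $O(\log V)$.**

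***Index Terms*—Trajectory planning, Dubins vehicle, Time-varying speed, Reachable set, Guidance and control of vehicles**

## I. Introduction

Many vehicles control their direction but not their speed. A rocket motor or a separately designed longitudinal controller fixes the speed as a function of time, and the planner chooses only the turn rate. The basic planning questions are which positions and headings can be attained at a given time, and by which controls.

At constant speed the answers are classical. Dubins proved that a shortest path consists of at most three arcs, each a straight segment or a turn at the maximum rate [1]. Proofs by optimal control are given in [2], [3]. The positions reachable at a fixed time were described in [4], and Patsko, Pyatko, and Fedotov showed that three arcs reach every boundary point of the set of reachable poses [5]. Paths of prescribed length are treated in [6] and spatial reachable sets in [7]. Among polygonal obstacles, a path can be put in a normal form with few arcs between contacts [8], [9]. These results replace a search over controls by a search over a few switching times.

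Structure theorems are also available when the speed is constant on each of several regions of the plane [10], and when it is itself a control [11]. Time-varying acceleration limits have been treated for linearized engagement kinematics [12]. To our knowledge, no counterpart of Dubins' theorem is known for a prescribed time-varying speed. The turns are then spirals, the Hamiltonian is not conserved, and pieces of a path cannot be exchanged, because each piece is tied to the time at which it is flown.

Liu [13] studied this class of systems with a fixed final time and nonconvex state constraints. For forward motion, that work takes the sine of the heading as a state, relaxes the identity $\cos^2\theta+\sin^2\theta=1$, and designs an objective to make the relaxation exact. The terminal position is penalized rather than imposed. The relaxed model cannot decide whether a pose is reachable, since it even allows the vehicle to stand still. The difficult targets are the near ones, for which the vehicle must use up surplus path length.

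This paper determines the structure of such maneuvers. The main tool is an identity for the chord of a turn (Lemma 2). It expresses the decisive part of the second variation as an integral against the second derivative of the logarithm of the turning radius. When that logarithm is concave, one interior turn is enough. Second variations with respect to switching times are a standard method [14], [15]. What is new here is the use of this identity and the theorems that follow from it.

Section II states the problem, and Sec. III develops the second-order test. The structure theorems are proved in Sec. IV. Section V gives an algorithm with guaranteed convergence. Section VI shows in what sense the results are sharp and treats general profiles, and Sec. VII concludes.

## II. Problem statement

Consider the system

$$\dot x=v(t)\cos\theta,\qquad \dot y=v(t)\sin\theta,\qquad |\dot\theta|\le w_{\max}(t),\tag{1}$$

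where $v$ and $w_{\max}$ are given, positive, and continuous. We take $\int w_{\max}\,dt$ as the new time and call it $t$ again. With the minimum turning radius $r=v/w_{\max}$, the system becomes

$$x'=r(t)\cos\theta,\qquad y'=r(t)\sin\theta,\qquad \theta'=u,\quad |u|\le1,\qquad t\in[0,T].\tag{2}$$

We call $r$ the *profile*. The initial pose is given, so a trajectory is determined by its heading, which is a 1-Lipschitz function. Headings are compared in the uniform norm, in which they form a compact set. We write

$$X(\theta)=\int r\cos\theta\,dt,\qquad Y(\theta)=\int r\sin\theta\,dt.$$

### A. Optimal control problem

The planning problem is

$$\begin{aligned}\text{Problem }\mathcal O:\quad\min_u\ \ &\Phi(x(T),y(T),\theta(T))\\ \text{s.t. }\ &\text{Eq. (2)},\\ &g_j(t,x,y,\theta)\le0,\quad j=1,\dots,n_g,\\ &(x(T),y(T),\theta(T))\in\mathcal T.\end{aligned}\tag{3}$$

The functions $\Phi$ and $g_j$ are continuous and the set $\mathcal T$ is closed. None of them needs to be convex. Fixed and moving obstacles are included.

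*Assumption 1:* The function $\log r$ is concave on $[0,T]$.

*Remark 1:* If $s$ is the distance traveled, then $dr/ds=r'/r$. Assumption 1 therefore says that the minimum turning radius is a concave function of distance.

(a) If $w_{\max}$ is constant, it says that $v$ is log-concave. This covers constant acceleration or deceleration, exponential decay, and trapezoidal speed profiles.

(b) If the lateral acceleration has a constant bound, so that $w_{\max}=a_{\max}/v$, it says that $v$ is concave in the original time.

There is no restriction on how much or how fast the speed changes.

### B. Terminology

A *turn* is a maximal interval of positive length on which $u=1$ (letter L) or $u=-1$ (letter R). The letter C denotes either. A *straight arc* (letter S) is such an interval with $u=0$. Turns and straight arcs are called *arcs*. A turn is *interior* if it contains neither end of the time interval. In a type such as CSC, letters may be omitted. The trajectories of a given type form a compact set.

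A trajectory is *forward* if $\max\theta-\min\theta<\pi$. After a rotation of the frame, this is the condition $|\theta|<\pi/2$ of [13].

Let $\mathcal R(T)\subset\mathbb R^3$ be the compact set of poses reachable by (2) at time $T$ without state constraints. The heading is a real number. Points of $\partial\mathcal R(T)$ are *boundary poses*.

A trajectory on an interval is *flexible* if, for every $\delta>0$, the trajectories within distance $\delta$ of it that have the same initial pose reach a whole neighborhood of its final pose. Otherwise it is *rigid*. Every trajectory that ends at a boundary pose is rigid.

## III. A second-order test for turns

Assumption 1 is not imposed in this section.

### A. Extremals

We use the following case of Robinson's open mapping theorem [16]. Let $C$ be a closed convex subset of a Banach space, let $E$ be a $C^1$ map into $\mathbb R^3$, and let $\theta\in C$. If $0$ is an interior point of $DE(\theta)(C-\theta)$, then $E$ maps each neighborhood of $\theta$ in $C$ onto a neighborhood of $E(\theta)$. This gives the maximum principle in the local form that we need.

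*Lemma 1:* A rigid trajectory is a single turn, or there is a Cartesian frame in which

$$u=-\operatorname{sgn}y\quad\text{wherever }y\ne0.\tag{4}$$

*Proof:* Let the interval be $[0,T]$, and apply the theorem to $E=(X,Y,\theta(T))$. By rigidity and separation, there is a nonzero $(p_x,p_y,p_\theta)$ such that

$$\int_0^T(-p_xy'+p_yx')\,e\,dt+p_\theta e(T)\le0$$

for every admissible heading $\theta+e$. If $p_x=p_y=0$, then $\theta(T)$ is extreme and the trajectory is a single turn. Otherwise, rescale the multiplier and rotate the frame so that $(p_x,p_y)=(-1,0)$. Translate the frame so that $y(T)=-p_\theta$. Integration by parts gives $\int ye'\,dt\ge0$ for all admissible $e$, which is (4). ■

A trajectory satisfying (4) is an *extremal*, and we always describe it in that frame. Put $k(t)=|y'(t)|$. For an interior turn $[a,b]$, let $d=x(b)-x(a)$ be its signed chord. We will use three facts.

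* **(F1)** On an interior turn, $y(a)=y(b)=0$ and $uy\le0$. This follows from (4) and the maximality of the turn. The zeros of $y$ on the turn are isolated, because those of $y'=r\sin\theta$ are.
* **(F2)** An interior turn shorter than $\pi$ has $k(a),k(b)>0$ and $y\ne0$ on $(a,b)$. Indeed, $\sin\theta$ vanishes at an extremum of $y$ inside the turn and cannot vanish a second time. Hence $y$ changes sign at both ends, and an opposite turn adjoins each end.
* **(F3)** If there are finitely many turns, the rest of the extremal consists of finitely many straight arcs, on which $y=0$.

An interior turn is *regular* if another arc adjoins it at each end. By (F2), all but finitely many turns are regular. By (F3), every interior turn is regular when the number of turns is finite.

### B. The chord identity and the second variation

*Lemma 2:* Suppose that on $[a,b]$ the control is a constant $u=\pm1$, that $y(a)=y(b)=0$, and that $uy\le0$. If $r$ is Lipschitz and $r'/r$ has bounded variation on $[a,b]$, then

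$$k(a)+k(b)-d=\int_a^b|y|\;\mathrm d\!\left(\frac{r'}{r}\right).\tag{5}$$

*Proof:* From (2), $y''=(r'/r)\,y'+ux'$. Multiply by $u$ and integrate. Since $uy\le0$ and $y$ vanishes at both ends, the left side gives $k(a)+k(b)$. The last term gives $d$. Integrating the remaining term by parts and using $-uy=|y|$ gives (5). ■

A concave function has a derivative of bounded variation on compact subsets of the interior of its domain. Under Assumption 1, every interior turn therefore satisfies

$$d\ge k(a)+k(b),\tag{6}$$

with strict inequality if $\log r$ is strictly concave.

For two regular interior turns $[a_1,b_1]$ and $[a_2,b_2]$ with $b_1\le a_2$, define

$$Q(\phi_1,\phi_2)=\sum_{j=1}^2\left(\frac{k(a_j)+k(b_j)}2-d_j\right)\phi_j^2-\kappa\,\phi_1\phi_2,\tag{7}$$

where $\kappa=k(b_1)$ if $b_1=a_2$, and $\kappa=0$ otherwise. This is the second variation of $X$ when the two turns are rotated by $\phi_1$ and $\phi_2$.

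*Lemma 3:* If $d_1,d_2>0$ and $Q(d_2,-d_1)<0$, then the extremal is flexible.

*Proof:* Given in Appendix A. ■

## IV. Structure of optimal trajectories

### A. Planning without state constraints

*Lemma 4:* (i) If $\log r$ is strictly concave, every rigid trajectory is of type CSCSC.

(ii) Under Assumption 1, every rigid forward trajectory is of type CSC or CCC.

*Proof:* By Lemma 1 we may assume that the trajectory is an extremal. For two regular interior turns, the inequality $2|\phi_1\phi_2|\le\phi_1^2+\phi_2^2$ gives

$$Q\le\Big(\tfrac12k(a_1)+k(b_1)-d_1\Big)\phi_1^2+\Big(k(a_2)+\tfrac12k(b_2)-d_2\Big)\phi_2^2.\tag{8}$$

In case (i), inequality (6) is strict. Hence $d_1,d_2>0$ and $Q$ is negative definite, which Lemma 3 excludes. So there is at most one regular interior turn. The number of turns is then finite, all interior turns are regular, and (F3) gives the type CSCSC.

In case (ii), every turn is shorter than $\pi$. By (F2), every interior turn is regular and has $k>0$ at both ends. By (6) and (8), two interior turns would again contradict Lemma 3. If there is no interior turn, the type is CSC. If there is one, both its neighbors are turns, and the type is CCC. ■

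*Theorem 1:* Under Assumption 1, the following hold.

(i) Every boundary pose is reached by a trajectory of type CSCSC.

(ii) Every forward trajectory that ends at a boundary pose is of type CSC or CCC.

*Proof:* Part (ii) follows from Lemma 4(ii). For part (i), let $\mathcal R_m$ be the reachable set for the strictly log-concave profile

$$r_m(t)=r(t)\,e^{-t^2/m}.\tag{9}$$

These sets converge to $\mathcal R(T)$ in the Hausdorff metric. A boundary pose $q$ is therefore a limit of points in $\mathcal R_m$, and also a limit of points outside $\mathcal R_m$. The segments joining such points contain points $q_m\in\partial\mathcal R_m$ with $q_m\to q$. By Lemma 4(i), $q_m$ is reached by a trajectory of type CSCSC. A convergent subsequence of their headings gives the result. ■

*Corollary 1:* Let Assumption 1 hold, and let $q(t)$ be a continuously moving target pose that can be met at some time in $[0,T]$. Then a trajectory of type CSCSC meets it at the earliest possible time. The same holds if the terminal heading is free or is prescribed modulo $2\pi$.

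*Proof:* The earliest time $t^*$ exists by compactness, and we may assume $t^*>0$. As $t\uparrow t^*$, the points $q(t)\notin\mathcal R(t)$ tend to $q(t^*)$. So do the points of an optimal trajectory, which lie in $\mathcal R(t)$. Hence $q(t^*)$ is a limit of points of $\partial\mathcal R(t)$, and Theorem 1 and compactness apply. For the last statement, extend the terminal heading of one optimal trajectory to a continuous admissible target heading, and use the case just proved. ■

### B. Planning with nonconvex state constraints

At constant speed, one can shorten a piece of a path and fly the remainder earlier. Here the remainder may become infeasible if it is flown at a different time. The next theorem is proved by deformations that keep the times and poses at both ends of each piece fixed.

*Theorem 2:* Under Assumption 1, if Problem $\mathcal O$ is feasible, it has an optimal trajectory that consists of at most six arcs on every interval where no state constraint is active. In particular, every pose in $\mathcal R(T)$ is reached with at most six arcs.

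*Proof:* Given in Appendix B. ■

*Remark 2:* Theorem 2 is the analog of the normal forms in [8], [9] for time-varying speed, moving obstacles, and a prescribed arrival time. It does not bound the number of contacts.

## V. An algorithm with guaranteed convergence

In this section the only state constraint is $|\theta|\le\bar\theta$, where $0<\bar\theta<\pi/2$. The horizon $T$ is arbitrary. The vehicle starts at $(0,0,\theta_0)$ and must be at $(x_f,y_f,\theta_f)$ at time $T$. We assume the necessary conditions $|\theta_0|,|\theta_f|\le\bar\theta$ and $|\theta_f-\theta_0|\le T$.

### A. The exact reachable set

Let $\mathcal H$ be the set of 1-Lipschitz headings with these end values and with $|\theta|\le\bar\theta$. Its largest and smallest elements are

$$\theta^+=\min\{\bar\theta,\ \theta_0+t,\ \theta_f+T-t\},\qquad \theta^-=\max\{-\bar\theta,\ \theta_0-t,\ \theta_f-T+t\}.$$

For a 1-Lipschitz function $f$, put $[f]=\max\{\theta^-,\min\{f,\theta^+\}\}\in\mathcal H$. Consider the three families

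$$[c],\qquad[c+t],\qquad[c-t],\qquad |c|\le T+\bar\theta.\tag{10}$$

Each is pointwise nondecreasing in $c$ and runs from $\theta^-$ to $\theta^+$. If $Y(\theta^-)\le y_f\le Y(\theta^+)$, each therefore contains exactly one heading with $Y=y_f$. Call these headings $\theta_S$, $\theta_L$, and $\theta_R$, respectively.

We also use the convexification of [13]. With $s=\sin\theta$, the turn-rate bound is the convex condition $s'^2+s^2\le1$, and $Y$ is linear in $s$. Hence, for $\theta_A,\theta_B\in\mathcal H$ and $0\le\lambda\le1$, the heading

$$\theta^{(\lambda)}=\arcsin\big((1-\lambda)\sin\theta_A+\lambda\sin\theta_B\big)\tag{11}$$

belongs to $\mathcal H$, and $Y(\theta^{(\lambda)})$ is affine in $\lambda$.

*Theorem 3:* Under Assumption 1, the target is reached by a heading in $\mathcal H$ if and only if $Y(\theta^-)\le y_f\le Y(\theta^+)$ and

$$\min\{X(\theta_L),X(\theta_R)\}\le x_f\le X(\theta_S).\tag{12}$$

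*Proof:* Given in Appendix C. ■

*Remark 3:* The functional $X$ is concave in $s$. The upper bound in (12) is thus the value of a convex problem, and it holds for every profile. The lower bound is the global minimum of a concave functional over an infinite-dimensional convex set. Assumption 1 reduces this minimization to two candidates.

### B. The algorithm and its convergence

*Algorithm 1:*

1) For each family in (10), apply $N$ bisection steps in $c$ to the equation $Y=y_f$.
2) Let $\theta_B$ be the result for the first family. Let $\theta_A$ be whichever of the other two results has the smaller $X$.
3) If $x_f$ lies between $X(\theta_A)$ and $X(\theta_B)$, apply $N$ bisection steps in $\lambda$ to $X(\theta^{(\lambda)})=x_f$. Otherwise choose $\lambda\in\{0,1\}$ so that $X(\theta^{(\lambda)})$ is nearest to $x_f$.
4) Return $\theta^{(\lambda)}$.

*Theorem 4:* Let Assumption 1 hold, let $\ell=\int_0^Tr\,dt$, and suppose that $X$ and $Y$ are evaluated exactly. Algorithm 1 uses $O(N)$ evaluations and returns a heading in $\mathcal H$. If the target is reachable within $\mathcal H$, the terminal position error is at most

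$$\ell\,(4T+4\bar\theta+2\tan\bar\theta)\,2^{-N}.\tag{13}$$

A larger error therefore certifies that the target is not reachable within $\mathcal H$.

*Proof:* Suppose the target is reachable. Each heading from Step 1 is within $2(T+\bar\theta)2^{-N}$ of the exact one. Its values of $X$ and $Y$ are thus in error by at most $E=2\ell(T+\bar\theta)2^{-N}$. By (11), $|Y(\theta^{(\lambda)})-y_f|\le E$.

If Step 3 performs a bisection, the error in $X$ is at most $2\ell\tan\bar\theta\cdot2^{-N}$, because $|\partial X/\partial\lambda|\le2\ell\tan\bar\theta$. Otherwise (12) shows that this error is at most $E$. Adding the bounds gives (13). ■

The algorithm needs no initial guess. The dynamics, the turn-rate and heading bounds, the terminal heading, and the arrival time are satisfied exactly for every $N$.

## VI. Sharpness and examples

### A. Five arcs are needed

*Proposition 1:* Let $r(t)=e^{-t^2/m}$ on the time interval $[-4,4]$, for any $m>0$. Some boundary pose is not reached by any trajectory consisting of at most four arcs.

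*Proof:* Let $z=x+iy$ be the trajectory with $\theta=t$, translated so that $y(-\pi)=0$. Since $r$ is even, $y\le0$, with equality only at $\pm\pi$. By Lemma 2, $z(\pi)\ne z(-\pi)$. Let $z_*$ be the midpoint of these two points.

A trajectory with the same initial pose and terminal heading $4-\epsilon$ has heading $t-\psi$, where $\psi$ increases from $0$ to $\epsilon$ and $0\le\psi'\le2$. Its terminal position is

$$z(4)-i\epsilon z(4)+i\epsilon\left(\int z\,\mathrm d\nu+O(\epsilon)\right),\qquad \mathrm d\nu=\mathrm d\psi/\epsilon.$$

Let $B_\epsilon$ be the set of values of the expression in parentheses. It is an affine image of a slice of the reachable set. It lies in $\{\operatorname{Im}\le O(\epsilon)\}$ and contains points tending to the real number $z_*$. Hence it has boundary points tending to $z_*$, and these correspond to boundary poses.

Take any trajectories that reach these poses. Every weak limit of their probability measures $\nu$ has $\int z\,\mathrm d\nu=z_*$, so it equals $\frac12(\delta_{-\pi}+\delta_\pi)$. If the trajectories consist of arcs, their arcs other than L have total length at most $\epsilon$. For small $\epsilon$, one such arc lies near $-\pi$ and another near $\pi$. There are L arcs before, between, and after them. ■

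Thus the three-arc theorem of [5] fails under arbitrarily small analytic perturbations of a constant speed.

### B. The role of log-concavity

Say that a profile has the *three-arc property* if, on every subinterval, every boundary pose reached by a forward trajectory is also reached by a trajectory of type CSC or CCC. For a forward extremal on a subinterval that consists of exactly four turns, let $\Delta=Q(d_2,-d_1)$, computed for its two interior turns.

*Theorem 5:* Let $r$ be positive and continuous.

(i) If $\Delta<0$ for every such extremal, then $r$ has the three-arc property.

(ii) If $\Delta>0$ for some such extremal, then $r$ does not have it.

(iii) Suppose $r\in C^2$. Then $r$ is log-concave if and only if $rg$ has the three-arc property for every positive, continuous, log-concave $g$.

*Proof:* Given in Appendix D. ■

*Remark 4:* Parts (i) and (ii) decide the property for an individual profile, apart from the borderline case $\Delta=0$. Part (iii) does not say that log-concavity is necessary for an individual profile. It says that no further $C^2$ profile can be admitted to a class that is closed under multiplication by log-concave functions.

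### C. General profiles

*Theorem 6:* Let $r$ be positive and continuous, and let $V<\infty$ be the total variation of $\log_2r$.

(i) Every forward trajectory that ends at a boundary pose consists of at most $4+V$ arcs.

(ii) There is an absolute constant $C_0$ with the following property. For every $n\ge2$, there are a smooth profile with $T<1$ and $V\le C_0\,n\log n$, and a boundary pose, such that every trajectory reaching that pose reverses its direction of turning at least $n-1$ times.

*Proof:* For (i), we may assume by Lemma 1 that the trajectory is an extremal. Consider an interior L turn; an R turn is symmetric. By (F1) and (F2), its heading runs from $-\alpha$ to $\beta$ modulo $2\pi$, where $\alpha,\beta>0$ and $\alpha+\beta<\pi$. Put $\gamma=(\alpha+\beta)/2$ and $\omega=(\beta-\alpha)/2$. Let $r_{\min}$ and $r_{\max}$ be the extreme values of $r$ on the turn. Since $\int_a^b r\sin\theta\,dt=0$,

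$$d\cos\omega=\int_a^b r\cos(\theta-\omega)\,dt\ge2r_{\min}\sin\gamma,$$

$$k(a)+k(b)\le r_{\max}(\sin\alpha+\sin\beta)\le2r_{\max}\sin\gamma.$$

Thus $d>0$. If $r_{\max}<2r_{\min}$, the coefficient of this turn in (7) is negative. Among three such turns, two would be nonadjacent, and Lemma 3 would make the trajectory flexible. So there are at most two.

Every other interior turn accounts for at least one unit of $V$. Hence there are at most $2+V$ interior turns. If there is at least one, (F2) shows that there are no straight arcs. If there is none, the type is CSC. This proves (i). Part (ii) is proved in Appendix E. ■

All trajectories in part (ii) are forward, since $T<1$. Hence no bound on the number of arcs holds for all smooth speed profiles, even for forward motion.

## VII. Conclusions

Dubins' reduction to finitely many arcs extends to every vehicle whose minimum turning radius is concave in the distance traveled. Five arcs suffice for boundary poses and for minimum-time interception, three for forward boundary trajectories, and six between contacts with state constraints. For obstacle-free motion with a heading bound below $\pi/2$, the reachable set has an explicit description, and four bisections solve the planning problem with prescribed arrival time and heading. For general profiles, the worst-case number of arcs of a forward boundary trajectory grows almost linearly with the variation of the logarithm of the turning radius. Running costs and bounds on the number of obstacle contacts are not covered by these results.

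## Appendix A: Proof of Lemma 3

Add $\phi_j$ to the heading on $I_j=[a_j,b_j]$ for $j=1,2$, and add $\phi_3$ to the heading after $b_2$. At each end of $I_1$ and $I_2$, two arcs with different slopes $u_-$ and $u_+$ meet. If they are shifted by $\phi_-$ and $\phi_+$, continuity is restored by moving the junction by

$$\delta t=\frac{\phi_+-\phi_-}{u_--u_+}.\tag{A1}$$

For small $\phi$ this gives an admissible heading $\theta_\phi$. Let $I_j(\phi)$ be the moved turns. Because $\theta_\phi$ is continuous in $t$, the boundary terms cancel on differentiation, and

$$\frac{\partial X}{\partial\phi_j}=-\int_{I_j(\phi)}r\sin\theta_\phi\,dt,\qquad \frac{\partial Y}{\partial\phi_j}=\int_{I_j(\phi)}r\cos\theta_\phi\,dt,\qquad j=1,2.\tag{A2}$$

At $\phi=0$ these derivatives equal $0$ and $d_j$. For $\phi_3=0$, expanding (A2) gives

$$\sum_{j=1}^2\phi_j\frac{\partial X}{\partial\phi_j}=-\sum_{j=1}^2d_j\phi_j^2+\sum_{\text{junctions}}\frac{y'}{u_--u_+}(\phi_+-\phi_-)^2+o(|\phi|^2).$$

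At a junction of two turns, $y'/(u_--u_+)=k/2$. At a junction with a straight arc, $y'=k=0$. The right side is therefore $Q+o(|\phi|^2)$. Integration along rays yields

$$X(\theta_\phi)-X(\theta)=\tfrac12Q(\phi_1,\phi_2)+o(|\phi|^2).\tag{A3}$$

We add one more parameter. Fix $t_*$ inside $I_1$ with $y(t_*)\ne0$. For $\epsilon\ge0$, set the control to zero on $[t_*,t_*+\epsilon]$ and leave it unchanged elsewhere. The terminal pose is a $C^1$ function of $(\phi,\epsilon)$, and it extends as such to small negative $\epsilon$. For a heading variation $e$, integration by parts gives

$$DX\,e+y(T)e(T)=\int ye'\,dt.\tag{A4}$$

This quantity is zero for each $\phi_j$, because the junctions lie on $y=0$. For $\epsilon$ it equals $|y(t_*)|>0$.

The Jacobian of $(Y,\theta(T))$ with respect to $(\phi_1,\phi_3)$ has determinant $d_1\ne0$. By the implicit function theorem, we can prescribe $(Y,\theta(T))$ near its nominal value. Then $X$ is a $C^1$ function of this value and of $(\phi_2,\epsilon)$.

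Fix the nominal value. By (A4), a small $\epsilon>0$ with $\phi_2=0$ increases $X$. For $\epsilon=0$, we have $\phi_3=0$ and $\phi_1=-(d_2/d_1)\phi_2+o(\phi_2)$. By (A3), a small $\phi_2\ne0$ then decreases $X$.

Both strict inequalities persist, with a uniform margin, for nearby values of $(Y,\theta(T))$. The intermediate value theorem on the segment between the two choices of $(\phi_2,\epsilon)$ shows that a full neighborhood of the terminal pose is reached. All parameters can be taken arbitrarily small, so the extremal is flexible. ■

## Appendix B: Proof of Theorem 2

We combine two familiar devices. One is to hold a fixed control for as long as the target remains reachable. The other is to deform a path until it makes a new contact, as in [8].

*Claim:* Let $F$ be the set of trajectories on $[a,b]$ that join two given poses. Every nonempty subset $K$ that is both open and closed in $F$ contains a trajectory of type LCSCSC.

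First let $\log r$ be strictly concave. Since $K$ is compact, we can choose $\theta\in K$ with $u=1$ on $[a,s]$ and $s$ as large as possible. Suppose that $\theta$ is not of type CSCSC on $[s,b]$. By compactness of that type, it is not of that type on $[s',b]$ for some $s'>s$. By Lemma 4(i), it is flexible on $[s',b]$.

Set $u=1$ on $[s,s+\epsilon]$ and keep the control on $[s+\epsilon,s']$. The pose at $s'$ moves by $O(\epsilon)$. The dynamics are invariant under rigid motions of the plane. For small $\epsilon$, flexibility therefore lets us complete the trajectory to the original final pose while staying arbitrarily close to $\theta$. The result lies in $K$, because $K$ is open in $F$. This contradicts the choice of $s$.

Now let $r$ be log-concave, and fix $\theta\in K$. Let $F_m$ be the set of headings that have the same end poses as $\theta$ under the profile (9). Choose $\delta>0$ smaller than the distance from $K$ to $F\setminus K$. Every limit point of a sequence taken from the sets $F_m$ lies in $F$. So, for large $m$, no element of $F_m$ has distance exactly $\delta$ from $K$. The elements at distance less than $\delta$ then form a nonempty open and closed subset of $F_m$, which contains a heading of type LCSCSC. A limit of these headings lies in $K$. This proves the claim.

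The optimal trajectories of Problem $\mathcal O$ form a nonempty compact set. For each of them, let $A$ be the closed set of times at which $\max_jg_j=0$. The requirement that $A$ contain a given set is a closed condition on the trajectory. By the finite intersection property and Zorn's lemma, some optimal trajectory has a set $A$ that is maximal under inclusion.

Let $J$ be a component of $[0,T]\setminus A$, and let $[a,b]\subset J$. Among the trajectories on $[a,b]$ with the same end poses, let $K$ consist of those that satisfy all state constraints strictly. This set is nonempty and relatively open. It is also closed, since a limit with an active constraint would give an optimal trajectory with a larger set $A$. By the claim, $K$ contains a trajectory of type LCSCSC.

Let $[a,b]$ increase to $J$ and pass to a limit. This gives a feasible trajectory of that type on the closure of $J$, with unchanged end poses. Make this replacement on each of the countably many components. The result is a uniform limit of optimal trajectories, so it is optimal. Its active set contains $A$, so it has the stated form. ■

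## Appendix C: Proof of Theorem 3

The condition on $y_f$ is necessary because $Y$ is monotone on $\mathcal H$. Write $\theta_S=[c]$ with $|c|\le\bar\theta$. This heading maximizes $\cos(\theta-c)$ pointwise over $\mathcal H$, so it maximizes $X\cos c+Y\sin c$. This gives the upper bound in (12). By (11) and continuity, every value between the two bounds is attained.

It remains to prove the lower bound, and it suffices to do so for strictly concave $\log r$. Indeed, given $\theta\in\mathcal H$, the result for the profile (9) provides a heading $[c\pm t]$ with the same $Y$ and no larger $X$ under that profile. We then let $m\to\infty$.

Let $\theta$ minimize $X$ over $\mathcal H$ subject to $Y=y_f$. The headings $\theta^\pm$ belong to the families (10), so we may assume $\theta\ne\theta^\pm$.

*Step 1: The multiplier.* The derivatives of $Y$ in the directions $\theta^\pm-\theta$ are nonzero and have opposite signs. The Lagrange multiplier rule on the convex set $\mathcal H$ therefore holds in normal form. Writing the multiplier as $\tan\omega$ with $|\omega|<\pi/2$, we obtain

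$$\int r\sin(\theta-\omega)\,(\tilde\theta-\theta)\,dt\le0\qquad\text{for all }\tilde\theta\in\mathcal H.\tag{C1}$$

We show that $|\omega|<\bar\theta$. If $\omega\ge\bar\theta$, then (C1) with $\tilde\theta=\theta^-$ gives $\theta=\theta^-$ wherever $\theta<\bar\theta$. Since $\theta^-<\bar\theta$ on $(0,T)$, connectedness forces $\theta=\theta^-$ or $\theta\equiv\bar\theta=\theta^+$. Both have been excluded. The case $\omega\le-\bar\theta$ is symmetric.

*Step 2: Finitely many arcs.* On a closed interval where $|\theta|<\bar\theta$, the trajectory is rigid, since otherwise $X$ could be decreased. By Lemma 4(ii), each component of $\{|\theta|<\bar\theta\}$ consists of at most three arcs.

None of these arcs is straight. On an arc with $\theta\equiv c$, a small upward bump and a small downward bump can be balanced to preserve $Y$. They decrease $\int r\cos(\theta-c)\,dt$, and hence $X$.

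A component with $|\theta|=\bar\theta$ at both ends must meet the level $\omega$. Otherwise, replacing $\theta$ on it by its common end value would violate (C1). Such a component has length at least $2(\bar\theta-|\omega|)$. Thus $\theta$ consists of finitely many turns and of straight arcs at the levels $\pm\bar\theta$.

*Step 3: At most one interior turn.* Suppose that $I_j=[a_j,b_j]$, $j=1,2$, are interior turns. Shift the line that carries the graph of $\theta$ over $I_j$ by $\phi_j$. Near an upper junction, define $\theta_\phi$ as the minimum of $\bar\theta$ and the lines of the adjoining turns. Near a lower junction, use the maximum of $-\bar\theta$ and those lines. Then $\theta_\phi\in\mathcal H$ for all small $\phi=(\phi_1,\phi_2)$. Put

$$G(\phi)=\int r\cos(\theta_\phi-\omega)\,dt=X(\theta_\phi)\cos\omega+Y(\theta_\phi)\sin\omega.$$

As in (A2), $G$ is $C^1$, with $\partial G/\partial\phi_j=-\int_{I_j(\phi)}r\sin(\theta_\phi-\omega)\,dt$. Applying (C1) with both signs of $\phi_j$ gives $\int_{I_j}r\sin(\theta-\omega)\,dt=0$. The integrand has the sign of $\theta-\omega$. Hence Lemma 2 applies to $I_j$ in the frame rotated by $\omega$, with origin at the start of that turn. With

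$$k=r\,|\sin(\theta-\omega)|,\qquad d_j=\int_{I_j}r\cos(\theta-\omega)\,dt,$$

it gives $d_j>k(a_j)+k(b_j)$.

Now expand $\phi\cdot\nabla G$. An end of $I_j(\phi)$ that lies on an unshifted line or on a level $\pm\bar\theta$ has moved by at most $|\phi_j|$. It contributes at most $k\phi_j^2$. If the two shifted lines meet at a common end, that end has moved by $|\phi_1-\phi_2|/2$. It contributes at most $\frac k2(\phi_1-\phi_2)^2\le k(\phi_1^2+\phi_2^2)$. Consequently,

$$\phi\cdot\nabla G\le\sum_{j=1}^2\big(k(a_j)+k(b_j)-d_j\big)\phi_j^2+o(|\phi|^2).$$

So $G(\phi)<G(0)$ for all small $\phi\ne0$. Since $Y(\theta_\phi)$ is continuous and increasing in each $\phi_j$, every small circle around $0$ contains a point with $Y=y_f$. At that point $X$ is smaller, a contradiction.

*Step 4: Identification.* With no interior turn, Step 2 would give $\theta=\theta^\pm$. So there is exactly one. Suppose it is an R turn, with $\theta=c-t$ on $[a,b]$. It can be preceded only by an initial L turn and a straight arc at $\bar\theta$, so $\theta=\theta^+$ on $[0,a]$. Likewise $\theta=\theta^-$ on $[b,T]$. Since $\theta$ is 1-Lipschitz, it follows that $\theta=[c-t]$. An L turn gives $\theta=[c+t]$. ■

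## Appendix D: Proof of Theorem 5

*Part (i).* Consider a rigid forward trajectory that is not of type CSC or CCC. By Lemma 1, (F2), and (F3), it is an extremal with two adjacent interior turns. These and their two neighbors form a four-turn extremal, so $\Delta<0$. This contradicts Lemma 3.

*Part (ii).* Let the extremal $\theta$ have junctions $t_1<t_2<t_3$, and put $k_i=k(t_i)>0$. Shorten the outer turns so that $y$ vanishes only at the junctions. The estimate in the proof of Theorem 6(i) shows that $d_1,d_2>0$.

We first prove strict local optimality, an instance of the second-order sufficiency studied in [15]. The assertion is that, for some $\delta_0>0$, every admissible heading $\theta+e$ with the same end values, the same $Y$, and $0<\|e\|<\delta_0$ has a larger $X$.

By (4), $ye'\ge0$. Thus $e$ is monotone on each turn, in alternating directions, and

$$X(\theta+e)-X(\theta)=\int|y||e'|\,dt-\frac12\int r\cos\theta\;e^2\,dt+O(\|e\|^3).\tag{D1}$$

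Suppose that a sequence $e_n$ with $\delta_n=\|e_n\|\to0$ violates the assertion. Then $\int|y||e_n'|\,dt=O(\delta_n^2)$. Along a subsequence, $e_n/\delta_n$ therefore converges inside the four turns to constants $\phi_0=0$, $\phi_1$, $\phi_2$, $\phi_3=0$, and at $t_i$ to a number $\psi_i$. Monotonicity gives

$$\max_i|\psi_i|=1,\qquad(\psi_i-\phi_{i-1})(\psi_i-\phi_i)\ge0.$$

The constraint on $Y$ gives $d_1\phi_1+d_2\phi_2=0$.

Since $|e_n'|\le2$, a change of $e_n$ by an amount $h$ on one side of $t_i$ contributes at least $(k_i-o(1))h^2/4$ to the first integral in (D1). Dividing (D1) by $\delta_n^2$ and passing to the limit, we get

$$0\ge\sum_{i=1}^3\frac{k_i}4\Big[(\psi_i-\phi_{i-1})^2+(\psi_i-\phi_i)^2\Big]-\frac12\sum_{j=1}^2d_j\phi_j^2\ \ge\ \frac12Q(\phi_1,\phi_2).$$

The last step holds because each bracket is at least $(\phi_i-\phi_{i-1})^2$. Since $\Delta>0$, we must have $\phi_1=\phi_2=0$. Then every $\psi_i$ is zero, a contradiction. The assertion follows.

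Next we show that $\theta$ is the only trajectory on $[t_1,t_3]$ with its end poses. By symmetry, let it be of type LR. Any heading $\tilde\theta$ with the same end values satisfies $0\le\theta-\tilde\theta<2\pi$. Also, $(\theta+\tilde\theta)/2$ is at least $\theta(t_1)$ on the first turn and at least $\theta(t_3)$ on the second. So it lies in the range of $\theta$, an interval shorter than $\pi$. If $\omega$ is the midpoint of that interval, then

$$\sin(\theta-\omega)-\sin(\tilde\theta-\omega)=2\cos\Big(\frac{\theta+\tilde\theta}2-\omega\Big)\sin\frac{\theta-\tilde\theta}2\ge0,$$

with equality only where $\tilde\theta=\theta$. Integrating against $r$ proves uniqueness.

Now work on $[t_1-\epsilon,t_3+\epsilon]$. By uniqueness and compactness, for small $\epsilon$ every trajectory that starts at the extremal's pose and ends within $\epsilon$ of its final pose is within $\delta_0$ of $\theta$. When the terminal headings agree, extend $e$ by zero and apply local optimality. It follows that the final pose is reached only by the four-turn trajectory. It also follows that poses with slightly smaller $x$ and the same $(y,\theta)$ are unreachable. Hence the three-arc property fails.

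*Part (iii).* If $r$ is log-concave, so is $rg$, and Theorem 1 applies. Otherwise, $(\log r)''\ge c>0$ on some interval $[t_2-L,t_2+L]\subset(0,T)$ with $0<L<\pi/2$. Put $g=e^{-\lambda_\pm|t-t_2|}$, with a rate $\lambda_\pm\ge0$ on each side of $t_2$. This function is log-concave. The angle

$$\arg\int_0^Lr(t_2\pm s)\,e^{-\lambda_\pm s}e^{is}\,ds$$

is positive and continuous in $\lambda_\pm$, and it tends to zero as $\lambda_\pm\to\infty$. For small $\alpha>0$ we can therefore choose both rates so that it equals $\alpha$. Then $\lambda_\pm\to\infty$ as $\alpha\to0$.

For the profile $rg$, take $\theta=\alpha-|t-t_2|$ and $y(t_2)=0$. Then $y(t_2\pm L)=0$, and (4) holds. Adding short outer turns gives a forward four-turn extremal.

On each side, $k(t_2\pm L)=O(e^{-\lambda_\pm L})$. For $\alpha<L/4\le s\le L/2$, we have

$$|y(t_2\pm s)|=\int_s^Lr(t_2\pm\sigma)\,e^{-\lambda_\pm\sigma}\sin(\sigma-\alpha)\,d\sigma\ge c'e^{-3\lambda_\pm L/4},$$

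with $c'>0$ independent of $\alpha$. For small $\alpha$, the right side of (5) thus exceeds $k(t_2\pm L)$. Hence $0<d_1,d_2<k(t_2)$. With $S=1/d_1+1/d_2>2/k(t_2)$, Eq. (7) gives

$$Q(1/d_1,-1/d_2)\ge\tfrac12k(t_2)S^2-S>0.$$

By part (ii), $rg$ lacks the three-arc property. ■

## Appendix E: Proof of Theorem 6(ii)

*Step 1: Construction.* Put

$$\varepsilon=\frac1{64n^3},\qquad\eta=\frac{\varepsilon}{32n^2},\qquad K=\frac{32n}{\varepsilon}.$$

On $[0,K+1]$, define

$$f=\frac1\eta\mathbf 1_{[0,\eta]}+\frac B\eta\mathbf 1_{[K+1-\eta,K+1]}+K^{-3},\qquad B=\frac{1-\eta/2-(K^2-1)/(2K^3)}{K-\eta/2}.$$

Then $\int f<2$ and $(K-\eta)B\ge1/2$. The function $\Lambda(\xi)=\int_0^\xi(1-s)f(s)\,ds$ vanishes at $K+1$. It increases up to $\xi=1$ and then decreases. Estimating it on the two end intervals of length $\eta$ gives

$$\Lambda(\xi)\ge\tfrac12\min\{1,\ \xi/\eta,\ (K+1-\xi)/\eta\}.\tag{E1}$$

Let $h_j=K^j$, $s_0=0$, and $s_{j+1}=s_j+(K+1)h_j$, so that $s_j\le2h_j$. For $0\le j<n$ and $t=s_j+h_j\xi$ with $0\le\xi\le K+1$, set

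$$\rho(t)=f(\xi)/h_j,\qquad\vartheta^*(t)=(-1)^jh_j(1-\xi),\qquad W(t)=(-1)^jh_j\Lambda(\xi).$$

Then $\vartheta^*$ is a continuous zigzag with $n$ pieces of slope $\pm1$. Also $W'=\rho\vartheta^*$ and $\int\rho<2n$. The step function $\log\rho$ has at most $3n$ jumps, each of size $O(\log n)$.

*Step 2: Uniqueness in the quadratic model.* Let $\vartheta$ be 1-Lipschitz on $[0,s_n]$, with the same end values as $\vartheta^*$, and suppose that

$$\int\rho\,\vartheta=\int\rho\,\vartheta^*,\qquad\int\rho\,\vartheta^2\ge\int\rho\,(\vartheta^*)^2.\tag{E2}$$

We show that $e=\vartheta-\vartheta^*$ is zero. On each piece $e$ is monotone, with $|e'|\le2$ and $We'\ge0$. Put $M=\|e\|$ and suppose $M>0$. Integration by parts in (E2) gives

$$2\int|W||e'|\le\int\rho\,e^2\le2nM^2.\tag{E3}$$

We claim that some index $j$ satisfies

$$|e(s_j)|\ge\frac M{4n}\qquad\text{and}\qquad M\le\varepsilon h_j.\tag{E4}$$

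The maximum $M$ is attained at a node $s_m$ with $0<m<n$. If $M\le\varepsilon h_m$, take $j=m$.

Otherwise, suppose $e(s_m)=M$; the opposite sign is handled in the same way. Then $e\ge M/2$ on $[s_m,s_m+\eta h_m]$, an interval of $\rho$-mass at least one. Since $\int\rho e=0$, some node has $e(s_j)\le-M/(4n)$. Every node satisfies $|e(s_i)|\le2s_i\le4h_i$. For $i<m$, this is at most $4h_m/K<M/(8n)$. Hence $j>m$, and $M\le4h_m\le\varepsilon h_j$. This proves (E4).

Since $e(s_n)=0$, the function $e$ changes by at least $M/(4n^2)$ on some piece $[s_i,s_{i+1}]$ with $i\ge j$. Put $\delta=M/(32n^2)$. The parts of this piece within $\delta$ of its ends account for at most $4\delta=M/(8n^2)$ of the change. On the rest, (E1) and (E4) give

$$|W|\ge\tfrac12\min\{h_i,\delta/\eta\}=\frac M{2\varepsilon}.$$

Therefore $2\int|W||e'|\ge M^2/(8n^2\varepsilon)=8nM^2$, which contradicts (E3).

*Step 3: The nonlinear system.* Extend $\log\rho$ by constants and mollify it. This gives smooth positive functions $\rho_\sigma$ that converge to $\rho$ in $L^1$ as $\sigma\to0$, with no increase in the variation of the logarithm. Use the profile $r(t)=\rho_\sigma(t/\sigma)$ on $[0,\sigma s_n]$. It has $V=O(n\log n)$, and $T<1$ for small $\sigma$.

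Write headings as $\theta(t)=\sigma\vartheta(t/\sigma)$, with $\vartheta$ 1-Lipschitz. Among the trajectories with the same initial pose, terminal heading, and $Y$ as the one given by $\vartheta^*$, take one with the least $X$. Its final pose $q_\sigma$ is a boundary pose. If $\vartheta_\sigma$ describes any trajectory reaching $q_\sigma$, then

$$\int\rho_\sigma\sin(\sigma\vartheta_\sigma)=\int\rho_\sigma\sin(\sigma\vartheta^*),\qquad\int\rho_\sigma\big(1-\cos(\sigma\vartheta_\sigma)\big)\ge\int\rho_\sigma\big(1-\cos(\sigma\vartheta^*)\big).$$

Divide these relations by $\sigma$ and $\sigma^2/2$, respectively. Every limit point of $\vartheta_\sigma$ then satisfies (E2), so it equals $\vartheta^*$ by Step 2. Hence, for small $\sigma$, every trajectory reaching $q_\sigma$ has heading increments of alternating signs on the $n$ intervals $[\sigma s_j,\sigma s_{j+1}]$. ■

## References

[1] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *American Journal of Mathematics*, vol. 79, no. 3, pp. 497–516, 1957.

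[2] H. J. Sussmann and G. Tang, "Shortest paths for the Reeds-Shepp car: A worked out example of the use of geometric techniques in nonlinear optimal control," Rutgers University, Tech. Rep. SYCON-91-10, 1991.

[3] J.-D. Boissonnat, A. Cérézo, and J. Leblond, "Shortest paths of bounded curvature in the plane," *Journal of Intelligent and Robotic Systems*, vol. 11, pp. 5–20, 1994.

[4] E. J. Cockayne and G. W. C. Hall, "Plane motion of a particle subject to curvature constraints," *SIAM Journal on Control*, vol. 13, no. 1, pp. 197–220, 1975.

[5] V. S. Patsko, S. G. Pyatko, and A. A. Fedotov, "Three-dimensional reachability set for a nonlinear control system," *Journal of Computer and Systems Sciences International*, vol. 42, no. 3, pp. 320–328, 2003.

[6] Z. Chen, K. Wang, and H. Shi, "Elongation of curvature-bounded path," *Automatica*, vol. 151, 2023.

[7] J. Bae, J. H. Bai, B.-Y. Lee, J.-Y. Lee, and C.-H. Lee, "On the reachability of 3-dimensional paths with a prescribed curvature bound," arXiv:2403.18707, 2024.

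[8] S. Fortune and G. Wilfong, "Planning constrained motion," *Annals of Mathematics and Artificial Intelligence*, vol. 3, pp. 21–82, 1991.

[9] P. Jacobs and J. Canny, "Planning smooth paths for mobile robots," in *IEEE International Conference on Robotics and Automation*, 1989, pp. 2–7.

[10] R. G. Sanfelice, S. Z. Yong, and E. Frazzoli, "On minimum-time paths of bounded curvature with position-dependent constraints," arXiv:1310.2578, 2013.

[11] A. Wolek, E. M. Cliff, and C. A. Woolsey, "Time-optimal path planning for a kinematic car with variable speed," *Journal of Guidance, Control, and Dynamics*, vol. 39, no. 10, 2016.

[12] O. Nahum and V. Shaferman, "Optimal ground-to-air interception with time-varying acceleration bounds," arXiv:2606.15105, 2026.

[13] X. Liu, "Convergence-guaranteed trajectory planning for a class of nonlinear systems with nonconvex state constraints," *IEEE Transactions on Aerospace and Electronic Systems*, doi: 10.1109/TAES.2021.3131140.

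[14] A. A. Agrachev and R. V. Gamkrelidze, "Symplectic geometry for optimal control," in *Nonlinear Controllability and Optimal Control*, H. J. Sussmann, Ed. New York: Marcel Dekker, 1990, pp. 263–277.

[15] A. A. Agrachev, G. Stefani, and P. Zezza, "Strong optimality for a bang-bang trajectory," *SIAM Journal on Control and Optimization*, vol. 41, no. 4, pp. 991–1014, 2002.

[16] S. M. Robinson, "Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems," *SIAM Journal on Numerical Analysis*, vol. 13, no. 4, pp. 497–513, 1976.
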